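# Sharp query bounds and an optimal proximal algorithm for high-dimensional optimal control problems with quadratic control cost and convex Lipschitz state cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the velocity is the control and the running cost is half its squared norm, the Hopf formula gives the value function at a point from one proximal map of the convex initial cost. In this paper, we determine how many proximal maps are needed once a convex, $L$-Lipschitz function of the state is added to the running cost. Let $t$ be the time horizon, $\varepsilon$ the tolerance, and $\kappa=L^2t^3/\varepsilon\ge1$, and assume that the optimal speed without the state cost is at most $Lt$. We give a deterministic algorithm that returns the value and a trajectory to accuracy $\varepsilon$ with $O(\kappa^{3/4})$ proximal queries in every dimension, and with arithmetic cost per query linear in the dimension. We prove that $\Omega(\kappa^{3/4})$ queries are necessary once the dimension is at least of order $\kappa^{5/4}\log\kappa$, even for randomized algorithms that return only the value. In sufficiently high dimension, we also show that the optimal number of parallel rounds has order $\kappa^{1/2}$. The algorithm sweeps two weakly coupled copies of the trajectory in opposite time directions. On a grid with $N$ steps, it halves the error in $O(\sqrt N)$ sweeps for arbitrary closed convex stage costs.

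## 1 Introduction

Problems in motion planning and multi-agent control often charge both for the control effort and for the states that are visited. A basic model is

$$
V(x,t)=\min\left\{\int_0^t\Big(\tfrac12\|\dot x(s)\|^2+W(x(s))\Big)ds+\Phi(x(0))\ :\ x(t)=x\right\},\tag{1}
$$

where $x\in\mathbb R^n$ is the terminal position, $t>0$ is the time horizon, $W$ is the state cost, and $\Phi$ is the initial cost. The associated Hamilton-Jacobi partial differential equation (HJ PDE) is

$$
\frac{\partial V}{\partial t}+\frac12\|\nabla_xV\|^2-W(x)=0,\qquad V(x,0)=\Phi(x),\tag{2}
$$

which $V$ solves in the viscosity sense under standard assumptions [1].

The cost of solving (2) on a spatial grid grows exponentially with $n$. Methods designed to avoid this curse of dimensionality include max-plus methods [2], tensor decompositions [3], neural networks [4], and optimization methods based on representation formulas [5,6,7]. The last group is most effective when the running cost does not depend on the state. If $W=0$ and $\Phi$ is convex, then (1) is solved by the single proximal point $\operatorname{prox}_{t\Phi}(x)$, where $\operatorname{prox}_f(z)=\arg\min_a\{f(a)+\frac12\|a-z\|^2\}$.

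State-dependent running costs are harder. Duality formulas hold for convex $W$ [8], but they involve optimization over whole trajectories. Chen, Darbon, and Meng [9] carried out this optimization in closed form when $W$ is a sum of one-dimensional, V-shaped, piecewise affine functions in suitable coordinates. They solved the resulting Hopf-type formula with the alternating direction method of multipliers (ADMM) and proposed it as a building block for more general problems. For a general convex $W$, the usual approach is to discretize time and apply a splitting method that evaluates the proximal map of $W$ at every time node [10,11]. Dimension-free upper bounds have also been studied for dual dynamic programming [12]. To our knowledge, the least number of proximal evaluations needed to solve (1) has not been determined.

In this paper, we determine this number up to constant factors. We assume that $W$ is convex and $L$-Lipschitz, that $\Phi$ is convex, and that $\|x-\operatorname{prox}_{t\Phi}(x)\|\le Lt^2$. With $\kappa=L^2t^3/\varepsilon\ge1$, our main results are the following.

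- In every dimension, a deterministic algorithm finds the value and a trajectory to accuracy $\varepsilon$ with $O(\kappa^{3/4})$ queries (Proposition 3.3).
- For large $\kappa$ and $n\gtrsim\kappa^{5/4}\log\kappa$, every randomized algorithm needs $\Omega(\kappa^{3/4})$ queries to approximate the value (Proposition 2.3).
- A variant of the algorithm uses $O(\kappa^{1/2})$ parallel rounds. This order is optimal among algorithms with $Q$ queries when $n\gtrsim\kappa^{3/2}\log(\kappa Q)$.

Thus, no representation formula can reduce this class to a number of proximal maps that is polylogarithmic in $1/\varepsilon$ and independent of $n$. Moreover, a method that queries all nodes of a grid with about $\kappa^{1/2}$ steps simultaneously, as time-discretized ADMM does, needs $\Omega(\kappa)$ queries in the worst case.

The closest earlier results concern finite sums. Woodworth and Srebro [13] studied strongly convex averages of $N$ Lipschitz functions with proximal oracles. Up to logarithms, they found the complexity to be $N/\sqrt\varepsilon$ for deterministic algorithms and $N+\sqrt{N/\varepsilon}$ for randomized ones; see also [14]. With $N\approx\kappa^{1/2}$ time nodes, these upper bounds become $\kappa$ and $\kappa^{3/4}$. We show that randomization is unnecessary for (1). Their lower bounds do not apply directly to (1), because the trajectory may vary in time and because one proximal map of $W$ can combine information from many times. Our lower bound uses their technique of chains of random orthonormal vectors. The new step places these chains in a single time-independent function, so that each query advances only one of them.

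Our algorithm is a Peaceman-Rachford splitting [15]. The idea of adding a skew-symmetric term to make an implicit step triangular appears in [16] for linear systems and underlies the sequential resolvent methods of [17,18]. For linear systems, symmetric over-relaxation with Chebyshev or conjugate gradient acceleration needs $O(\sqrt N)$ sweeps [19,20], but that argument is spectral. The new ingredient here is a pair of weakly coupled copies of the trajectory, which gives the same count for nonsmooth problems.

The paper is organized as follows. Section 2 contains the analytical results: a discretization estimate in Section 2.1, a family of state costs in Section 2.2, and the lower bounds in Section 2.3. Section 3 contains the algorithms: a general splitting method in Section 3.1, its application to discrete problems in Section 3.2, and the solver for (1) in Section 3.3. Section 4 gives a summary and some open questions. Technical lemmas are collected in the Appendix.

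## 2 Analytical results

Fix $x\in\mathbb R^n$ and $t,L,\varepsilon>0$ with $\kappa:=L^2t^3/\varepsilon\ge1$. We call a pair of convex functions $W,\Phi:\mathbb R^n\to\mathbb R$ *admissible* if

$$
W\text{ is }L\text{-Lipschitz},\qquad\|x-\operatorname{prox}_{t\Phi}(x)\|\le Lt^2.\tag{3}
$$

The second condition says that the optimal speed for $W=0$ is at most $Lt$. It holds if $\Phi$ is $Lt$-Lipschitz, and it holds for any convex $\Phi$ after increasing $L$.

A *query* to $f\in\{W,\Phi\}$ is a pair $(z,\lambda)\in\mathbb R^n\times[0,\infty)$. Its *answer* is a triple

$$
(a,f(a),p)\quad\text{with}\quad p\in\partial f(a),\qquad a+\lambda p=z.\tag{4}
$$

For $\lambda>0$, this means $a=\operatorname{prox}_{\lambda f}(z)$. For $\lambda=0$, the answer gives the value and any subgradient at $z$. An algorithm knows $x,t,L,\varepsilon$ and learns about $W$ and $\Phi$ only through queries. A *round* is a set of queries that are all chosen before any of them is answered.

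The substitution $x(s)=x+Lt^2y(s/t)$, followed by division of the cost by $L^2t^3$, turns (1) into a problem with data

$$
y\mapsto\frac{W(x+Lt^2y)}{L^2t^2},\qquad y\mapsto\frac{\Phi(x+Lt^2y)}{L^2t^3}.
$$

The new problem has $x=0$, $t=L=1$, and tolerance $1/\kappa$. This is a bijection between admissible classes, and queries correspond one to one. We call the new problem *normalized*.

### 2.1 Discretization in time

Consider a normalized problem. Let $H$ be the space of $H^1$ paths $y:[0,1]\to\mathbb R^n$ with $y(1)=0$, with the norm $\|y\|_H=\|\dot y\|_{L^2}$. Write $J(y)$ for the cost in (1), $\gamma$ for its minimizer, and $V=J(\gamma)$.

For $N\ge2$ and $h=1/N$, we identify $(y_0,\dots,y_{N-1})$ with the piecewise affine path that equals $y_k$ at time $kh$, where $y_N=0$. Define

$$
J_N(y)=\frac1{2h}\sum_{k=0}^{N-1}\|y_{k+1}-y_k\|^2+\Phi(y_0)+h\sum_{k=1}^Nc_kW(y_k),\tag{5}
$$

where $c_1=\frac32$, $c_N=\frac12$, and $c_k=1$ otherwise. This is the trapezoidal rule with the weight of $W(y_0)$ moved to $y_1$, so that each node carries only one of the two functions. Let $\gamma^N$ and $V_N$ be the minimizer and the minimum of $J_N$.

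**Proposition 2.1.** *For a normalized admissible problem, we have $|V_N-V|\le3h^2$ and $\|\gamma^N-\gamma\|_H\le5h$. Moreover, every piecewise affine $y$ on this grid satisfies*

$$
J(y)-V\le2\big(J_N(y)-V_N\big)+10h^2.\tag{6}
$$

*Proof.* The value $J_N(y)$ differs from its trapezoidal version by at most $\frac h2\|y_1-y_0\|$. Interpolating $\gamma$ does not increase its kinetic energy, so Lemma A.1 gives

$$
V_N\le V+\tfrac78h^2+\tfrac32h^2\le V+3h^2.
$$

Now let $y$ be piecewise affine and set $\Delta=J(y)-V\ge0$. By Lemma A.1 and the Cauchy-Schwarz inequality, $\|y_1-y_0\|\le3h+\sqrt{2h\Delta}$. Since $W$ is convex, the trapezoidal rule overestimates $\int_0^1W(y)$. Hence,

$$
\Delta\le J_N(y)-V+\tfrac32h^2+\tfrac h2\sqrt{2h\Delta}\le J_N(y)-V+2h^2+\tfrac12\Delta.
$$

This gives $V_N\ge V-2h^2$ and, together with the upper bound on $V_N$, it gives (6). Finally, (6) and Lemma A.1 imply $\|\gamma^N-\gamma\|_H^2\le20h^2$. ∎

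### 2.2 A family of state costs

In this section, we construct two state costs with different values. We take $x=0$, $t=1$, and $L=2$. We write the state as $(\sigma,y)\in\mathbb R\times\mathbb R^d$, where $d=n-1$, and set $\Phi(\sigma,y)=\sigma$.

Let $K,m,M$ be positive integers such that

$$
8m\text{ divides }M,\qquad M\ge2^{13}m,\qquad M\ge2^{12}K\sqrt m.\tag{7}
$$

In Sections 2.2 and 2.3, we set

$$
D=mK,\quad h=\frac1M,\quad\delta=\frac{h^2}2,\quad\mu=\frac\delta{128},\quad\zeta=\frac1{16K},\quad b=2^{-8}\sqrt{\frac\delta D}.
$$

The variable $\sigma$ will serve as a clock. Let $j(s)=\lfloor s/h\rfloor$ for $0\le s<1$, and define $\theta$ by

$$
\ddot\theta(s)=j(s)h,\qquad\dot\theta(0)=1,\qquad\theta(1)=0.
$$

The points $\theta_j=\theta(jh)$ satisfy $\theta_{j+1}-\theta_j\ge h$. For $0\le j<M$, let

$$
\ell_j(\sigma)=h\sum_{i=1}^j(\sigma-\theta_i).
$$

Then $\ell_j$ has slope $jh$, and $\max_j\ell_j(\theta(s))=\ell_{j(s)}(\theta(s))$. The function $\theta$ satisfies the Euler-Lagrange equation and the boundary conditions of the convex problem

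$$
v_*:=\min_{\sigma(1)=0}\ \int_0^1\Big(\tfrac12\dot\sigma(s)^2+\ell_{j(s)}(\sigma(s))\Big)ds+\sigma(0),\tag{8}
$$

so it attains this minimum.

Next, assume $d\ge D$, and let $v_{i,r}\in\mathbb R^d$, for $1\le i\le m$ and $1\le r\le K$, be orthonormal. Put

$$
\xi_{i,0}=1,\qquad\xi_{i,r}(y)=\frac{\langle v_{i,r},y\rangle}b,\qquad\bar\xi_i=\frac1K\sum_{r=1}^K\xi_{i,r},\qquad\bar\xi=\frac1m\sum_{i=1}^m\bar\xi_i.
$$

We define two compact convex sets that contain the origin:

$$
\begin{aligned}
\Omega_0&=\big\{y:\ \|y\|\le b\sqrt D,\ \ -\zeta\le\xi_{i,r}\le\xi_{i,r-1}+2\zeta\ \text{ for all }i\text{ and }1\le r\le K\big\},\\
\Omega_1&=\Omega_0\cap\big\{y:\ \bar\xi\le\tfrac12\big\}.
\end{aligned}
$$

For $\pi\in\{0,1\}$, let

$$
G_{i,\pi}(y)=\delta\sum_{\substack{1\le r\le K\\ r\equiv\pi\ (\mathrm{mod}\ 2)}}\big(\xi_{i,r-1}-\xi_{i,r}-2\zeta\big)_+ .
$$

On $\Omega_0$, each number $\xi_{i,r-1}-\xi_{i,r}+2\zeta$ is non-negative and bounds the corresponding summand. Their sum over $r$ telescopes, so

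$$
0\le G_{i,\pi}\le\delta(1+\zeta+2K\zeta)<2\delta=h^2\quad\text{on }\Omega_0.\tag{9}
$$

Define $g_0,\dots,g_{M-1}$ periodically, with period $8m$, by $g_{8(i-1)+4\pi}=G_{i,\pi}$ and by $g_j=0$ when $4\nmid j$. For $\Omega\in\{\Omega_0,\Omega_1\}$, set

$$
w(\sigma,y)=\begin{cases}\max_{0\le j<M}\{\ell_j(\sigma)+g_j(y)\}&y\in\Omega,\\+\infty&y\notin\Omega.\end{cases}\tag{10}
$$

Finally, we regularize $w$. For $\nu>0$, define the continuously differentiable convex function

$$
\chi_\nu(\sigma,y)=\max_{p\in\mathbb R,\ \|q\|\le1}\Big\{p\sigma+\langle q,y\rangle-\frac\nu2\big(p^2+\|q\|^2\big)\Big\}.
$$

It is the sum of $\sigma^2/(2\nu)$ and an increasing function of $\|y\|$. The state cost is

$$
W(a)=\min_c\{w(c)+\chi_\mu(a-c)\}.\tag{11}
$$

By Lemma A.2, $W$ is convex, continuously differentiable, and $\sqrt2$-Lipschitz, so $(W,\Phi)$ is admissible. We write $W^{(0)},W^{(1)}$ for the costs obtained from $\Omega_0,\Omega_1$, and $V^{(0)},V^{(1)}$ for the corresponding values.

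**Proposition 2.2.** *Assume (7). For every choice of the orthonormal vectors, we have $V^{(1)}-V^{(0)}\ge h^2/256$.*

*Proof.* We first bound $V^{(0)}$ from above. The point $y^*=b\sum_{i,r}v_{i,r}$ lies in $\Omega_0$, and every $g_j$ vanishes there. Let $\sigma=\theta$. Let $y$ stay at $y^*$ until time $1-2^{-9}$ and then move to $0$ at constant speed. Using $W\le w$ and (9), we obtain

$$
V^{(0)}\le v_*+2^{-9}\cdot2\delta+2^8b^2D=v_*+\frac\delta{128}.\tag{12}
$$

Next, we bound $V^{(1)}$ from below using affine minorants. Let $\alpha_{i,\pi}\le G_{i,\pi}$ be the affine function obtained by dropping the positive parts. On $\Omega_0$, we have $\xi_{i,K}\le\bar\xi_i+2K\zeta$, and hence,

$$
\alpha_{i,0}+\alpha_{i,1}=\delta(1-\xi_{i,K}-2K\zeta)\ge\delta\big(\tfrac34-\bar\xi_i\big).
$$

The function $\psi=\frac\delta8(\bar\xi-\frac12)$ is non-positive on $\Omega_1$. Define $\varphi_j$, with period $8m$, by

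$$
\varphi_{8(i-1)}=\alpha_{i,0}+\psi,\qquad\varphi_{8(i-1)+4}=\delta\big(\tfrac34-\bar\xi_i\big)-\alpha_{i,0}+\psi,\qquad\varphi_j=\psi\ \text{ if }4\nmid j.
$$

Then $\varphi_j\le g_j$ on $\Omega_1$. The sum of the $\varphi_j$ over one period is the constant $m\delta/4$, so $h\sum_j\varphi_j\equiv\delta/32$.

The gradients satisfy

$$
\|\nabla\alpha_{i,0}\|\le\frac{\delta\sqrt K}b,\qquad\|\nabla\bar\xi_i\|=\frac1{b\sqrt K},\qquad\|\nabla\psi\|=\frac\delta{8b\sqrt D},
$$

and the vectors $\nabla\bar\xi_i$ are mutually orthogonal. Since $\delta/b=2^8\sqrt{\delta D}$, condition (7) gives $\|\nabla\varphi_j\|\le3\delta\sqrt K/b\le1$.

Let $q(s)=\int_0^s\nabla\varphi_{j(s')}\,ds'$. This function vanishes at the end of each period. At any time, it has the form

$$
a_0\nabla\alpha_{i_0,0}-\delta\sum_{i=1}^ma_i\nabla\bar\xi_i+a'\nabla\psi
$$

for a single index $i_0$, with $a_0,\dots,a_m\in[0,h]$ and $a'\in[0,8mh]$. Therefore, by (7),

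$$
\|q(s)\|\le\frac{h\delta}b\Big(\sqrt K+2\sqrt{m/K}\Big)=2^8\sqrt\delta\,h\big(K\sqrt m+2m\big)\le\frac{\sqrt\delta}8.
$$

The affine function $\ell_j+\varphi_j$ lies below $w$. Its gradient is feasible in the definition of $\chi_\mu$ and has squared norm at most $2$. Hence, $W^{(1)}\ge\ell_j+\varphi_j-\mu$ for every $j$. We apply this inequality with $j=j(s)$, use (8), and integrate by parts using $q(0)=0$ and $y(1)=0$. It follows that the cost of any path is at least

$$
v_*+\frac\delta{32}-\mu+\int_0^1\Big(\tfrac12\|\dot y\|^2-\langle q,\dot y\rangle\Big)ds\ge v_*+\frac\delta{32}-\frac\delta{128}-\frac\delta{128}.
$$

Together with (12), this gives $V^{(1)}-V^{(0)}\ge\delta/128=h^2/256$. ∎

### 2.3 Lower bounds

We now show that many queries are needed to distinguish $W^{(0)}$ from $W^{(1)}$.

**Proposition 2.3.** *There are absolute constants $c_0,C_0>0$ such that the following holds for $\kappa\ge C_0$. Suppose that, for every admissible pair in dimension $n$, a randomized algorithm makes at most $Q\ge1$ queries and returns a number within $\varepsilon$ of $V(x,t)$ with probability at least $2/3$.*

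*(a) If $n\ge C_0\kappa^{5/4}\log\kappa$, then $Q\ge c_0\kappa^{3/4}$.*

*(b) If $n\ge C_0\kappa^{3/2}\log(\kappa Q)$, then the algorithm uses at least $c_0\kappa^{1/2}$ rounds in the worst case.*

*Both statements remain true if $\Phi$ is a fixed linear function and $W$ is continuously differentiable.*

*Proof.* By scaling, we may work in the setting of Section 2.2, where $\varepsilon=4/\kappa$. We choose

$$
\begin{aligned}
&\text{for (a):}&&K=\lfloor(2^{-38}\kappa)^{1/4}\rfloor,&&m=K^2,&&M=2^{13}K^2,\\
&\text{for (b):}&&K=\lfloor(2^{-38}\kappa)^{1/2}\rfloor,&&m=1,&&M=2^{13}K.
\end{aligned}
$$

In both cases, (7) holds and $\varepsilon\le h^2/1024$. In case (a), we regard each query as a separate round. We have $D=K^3$ in (a) and $D=K$ in (b), so it suffices to rule out algorithms with at most $D/4$ rounds. For such an algorithm and a large enough $C_0$, the assumptions on $n$ give

$$
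d\ge D+512K^2D\log(20QD).\tag{13}
$$

Let $(v_{i,r})$ be a uniformly random orthonormal family, independent of the algorithm's random seed.

*Step 1: a simulated run.* We maintain integers $l_1,\dots,l_m$, which are initially zero. The vectors $v_{i,r}$ with $r\le l_i$ are called *revealed*. Queries to $\Phi$ are answered truthfully.

For a query $(z,\lambda)$ to $W$, with $z=(z_\sigma,z_y)$, let $j_*$ be the index from Lemma A.3, which depends only on the query. Let $(i,\pi)$ be the pair assigned to this index, so that $g_{j_*}=G_{i,\pi}$. The vectors *used* by the query are those revealed before the current round, together with $v_{i,l_i+1}$ if $l_i<K$ and $l_i+1\equiv\pi\pmod2$. By this rule, any summand of $G_{i,\pi}$ that involves an unused vector involves two unused vectors.

Form $\widetilde\Omega$ from $\Omega_0$ by deleting the inequalities that involve an unused vector. Form $\widetilde G$ from $G_{i,\pi}$ by deleting the summands that involve an unused vector. Define $\widetilde w$ by (10) with the set $\widetilde\Omega$, with $g_{j_*}=\widetilde G$, and with all other $g_j$ equal to zero. We return the answer for the function obtained from $\widetilde w$ by (11). This answer depends only on the query and the used vectors.

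At the end of the round, all used vectors become revealed. In both (a) and (b), at most one new vector is revealed per round. We stop after at most $D/4$ rounds and $Q$ queries, so no query uses more than $D/4$ vectors.

*Step 2: a likely event.* For each query, let $e$ be the normalized component of $z_y$ orthogonal to the used vectors, or $e=0$ if this component vanishes. The index of each newly used vector is determined by the seed and the previously revealed vectors. Hence, given the seed and the used vectors, $e$ is fixed, and each unused vector $v$ is uniform on the unit sphere of a subspace of dimension at least $d-D$.

For a uniform unit vector $v$ in $\mathbb R^{d'}$ and a fixed unit vector $e$, we have $\mathbb P(|\langle v,e\rangle|>a)\le2\exp(-d'a^2/2)$; see [21]. By (13) and a union bound, with probability at least $9/10$,

$$
|\langle v,e\rangle|\le\zeta/\sqrt D\quad\text{for every query and every vector }v\text{ that it does not use.}\tag{14}
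$$

*Step 3: the simulated answers are correct for both costs.* Assume (14), and fix a query. Let $c=(\sigma,y)$ minimize $\widetilde w(c)+\chi_{\lambda+\mu}(z-c)$. Projecting $y$ onto the span of $z_y$ and the used vectors preserves the used coordinates and increases neither $\|y\|$ nor $\|z_y-y\|$. Thus, we may assume that $y$ lies in this span. Since $\|y\|\le b\sqrt D$, (14) shows that every unused coordinate of $y$ has absolute value at most $\zeta$.

All coordinates of $y$ are therefore at least $-\zeta$. It follows that the deleted inequalities hold at $y$ and that the deleted summands vanish there. Each used coordinate is at most $1+2K\zeta=9/8$, so

$$
\bar\xi(y)\le\tfrac14\cdot\tfrac98+\zeta<\tfrac12.
$$

Hence, $y\in\Omega_1\subset\Omega_0$ and $\widetilde G(y)=G_{i,\pi}(y)$.

For either choice of $\Omega$, let $w_*$ be the function in Lemma A.3. We have $\widetilde w\le w_*$, with equality at $c$, so $c$ minimizes $w_*+\chi_{\lambda+\mu}(z-\cdot)$. By Lemma A.3, it also minimizes $w+\chi_{\lambda+\mu}(z-\cdot)$, and $w(c)=\widetilde w(c)$. By Lemma A.2, the simulated answer is the true answer for both $W^{(0)}$ and $W^{(1)}$.

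*Step 4: conclusion.* By induction on the rounds, on the event (14), the runs on $W^{(0)}$ and $W^{(1)}$ both coincide with the simulated run. Their common output cannot be within $\varepsilon$ of both values, by Proposition 2.2. Thus, the two failure probabilities sum to at least $9/10$. By assumption, they sum to at most $2/3$, which is a contradiction. ∎

**Remark 2.1.** For deterministic algorithms, the same bounds hold when $W$ is restricted to be piecewise affine. Fix vectors that satisfy (14). Replace each $W^{(k)}$ by the maximum of its tangent planes at the returned points $a$ and at the points of a fine net of the ball of radius $4$. All answers remain valid. By Lemma A.1 and scaling, this ball contains the optimal trajectory of every admissible pair, so the two values change arbitrarily little. Thus, piecewise affine structure alone, without the separability used in [9], does not reduce the deterministic complexity.

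## 3 Efficient numerical algorithms

In this section, we construct algorithms that attain the bounds of Proposition 2.3. Scalar matrices act blockwise on lists of vectors in $\mathbb R^n$. For a positive definite matrix $P$, we write $\|X\|_P^2=\langle X,PX\rangle$.

### 3.1 A splitting method based on triangular matrices

Let $T$ be a lower triangular $q\times q$ matrix, and put

$$
P=\tfrac12(T+T^{\mathsf T}),\qquad S=\tfrac12(T-T^{\mathsf T}).
$$

Assume that $P$ is positive definite and that $\rho\in(0,1]$ satisfies

$$
\rho\,|\langle SX,X'\rangle|\le\|X\|_P\|X'\|_P\quad\text{for all }X,X'.\tag{15}
$$

Let $f_1,\dots,f_q:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, lower semi-continuous, and convex. Set $f(X)=\sum_if_i(X_i)$, and let $X^*$ be the minimizer of

$$
\mathcal F(X)=\tfrac12\|X\|_P^2+f(X).
$$

**Algorithm 1.** *Inputs:* $T$, $\rho$, a starting point $X^0$, and a number $k$ of sweeps.

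For $j=0,\dots,k-1$, perform the following two steps.

1. For $i=1,\dots,q$ in this order, compute
$$
\begin{aligned}
r_i&=\big((\rho T-P)X^j\big)_i-\rho\sum_{l<i}T_{il}Y^j_l,\\
Y_i^j&=\operatorname{prox}_{f_i/(\rho T_{ii})}\Big(\frac{r_i}{\rho T_{ii}}\Big),\qquad U_i^j=r_i-\rho T_{ii}Y_i^j.
\end{aligned}
$$
2. Solve the linear system $(P+\rho T^{\mathsf T})X^{j+1}=\rho T^{\mathsf T}Y^j-U^j$.

*Outputs:* $X^k$ and $\bar Y=\frac1k\sum_{j<k}Y^j$.

Both steps are well-defined, since $T_{ii}=P_{ii}>0$ and the symmetric part of $P+\rho T^{\mathsf T}$ is positive definite.

**Proposition 3.1.** *Under the assumptions above, the following statements hold.*

*(a) We have $\|X^k-X^*\|_P^2\le5\exp(-4\rho k/5)\,\|X^0-X^*\|_P^2$.*

*(b) If $k\ge1/\rho$, then $\mathcal F(\bar Y)-\mathcal F(X^*)\le12\|X^0-X^*\|_P^2$.*

*Proof.* (a) Let $U^*=-PX^*\in\partial f(X^*)$. Write $e^j=X^j-X^*$, $d^j=Y^j-X^*$, and $u^j=U^j-U^*$. Since $U^j\in\partial f(Y^j)$, we have $\langle d^j,u^j\rangle\ge0$. The two steps of the algorithm read

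$$
\begin{aligned}
\rho Pd^j+(\rho Sd^j+u^j)&=-(1-\rho)Pe^j+\rho Se^j,\\
\rho Pd^j-(\rho Sd^j+u^j)&=(1+\rho)Pe^{j+1}-\rho Se^{j+1}.
\end{aligned}\tag{16}
$$

Define

$$
\Lambda_j=(1+\rho)^2\|e^j\|_P^2+\rho^2\|Se^j\|_{P^{-1}}^2.
$$

By (15), $\|e^j\|_P^2\le\Lambda_j\le5\|e^j\|_P^2$. Since $S$ is skew-symmetric, the squared $P^{-1}$-norms of the right-hand sides in (16) are $\Lambda_j-4\rho\|e^j\|_P^2$ and $\Lambda_{j+1}$. Those of the left-hand sides differ by $4\rho\langle d^j,u^j\rangle$. Therefore,

$$
\Lambda_{j+1}=\Lambda_j-4\rho\|e^j\|_P^2-4\rho\langle d^j,u^j\rangle\le\Big(1-\frac{4\rho}5\Big)\Lambda_j,\tag{17}
$$

which proves (a).

(b) The function $B(Y)=f(Y)-f(X^*)-\langle U^*,Y-X^*\rangle$ is convex, and

$$
\mathcal F(Y)-\mathcal F(X^*)=\tfrac12\|Y-X^*\|_P^2+B(Y).
$$

The subgradient inequality gives $B(Y^j)\le\langle d^j,u^j\rangle$. Summing the identity in (17), we get $B(\bar Y)\le\Lambda_0/(4\rho k)\le\Lambda_0/4$.

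Adding the two equations in (16) gives

$$
2\rho Pd^j=\rho P(e^j+e^{j+1})+(P-\rho S)(e^{j+1}-e^j).
$$

The last term telescopes when we sum over $j$. Also, $\|e^j\|_P^2\le\Lambda_0$ and $\|(P-\rho S)e^j\|_{P^{-1}}^2\le\Lambda_j\le\Lambda_0$. Hence,

$$
\|\bar Y-X^*\|_P\le\Big(1+\frac1{\rho k}\Big)\sqrt{\Lambda_0}\le2\sqrt{\Lambda_0}.
$$

We conclude that $\mathcal F(\bar Y)-\mathcal F(X^*)\le\frac94\Lambda_0\le12\|e^0\|_P^2$. ∎

### 3.2 Discrete-time problems

Let $N\ge2$, and consider the minimization of

$$
F(y)=\frac12\sum_{i=0}^{N-1}\|y_{i+1}-y_i\|^2+\sum_{i=0}^{N-1}f_i(y_i),\qquad y_N=0,\tag{18}
$$

where each $f_i$ is proper, lower semi-continuous, and convex. Time-dependent costs and convex state constraints are allowed here. The quadratic term equals $\frac12\|y\|_A^2$, where $A$ is tridiagonal with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. Let $R$ be the lower triangular matrix with $R+R^{\mathsf T}=A$.

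For a single forward sweep, that is, for $T=2R$, the matrix $S$ is a discrete time derivative, and Lemma B.1(b) allows $\rho=1/(2N)$. To obtain a larger step, we sweep a second copy of the trajectory backward in time. The two derivatives then have opposite signs, so $S$ only couples the mean of the copies to their difference. A weak penalty on this difference is enough to control the coupling.

To be specific, let $\Gamma=\operatorname{diag}(1,\frac1N,\dots,\frac1N)$, and define

$$
T=\begin{pmatrix}2R+\Gamma&0\\-2\Gamma&2R^{\mathsf T}+\Gamma\end{pmatrix},\qquad\rho=\frac1{3\sqrt N}.\tag{19}
$$

The matrix $T$ acts on $X=(y,y')$. It is lower triangular when the unknowns are listed in the order $y_0,\dots,y_{N-1},y'_{N-1},\dots,y'_0$. We attach $f_i$ to both $y_i$ and $y_i'$. The objective function of Section 3.1 then becomes

$$
\mathcal F(y,y')=F(y)+F(y')+\tfrac12\|y-y'\|_\Gamma^2.
$$

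**Proposition 3.2.** *Let $y^*$ minimize (18). Run Algorithm 1 with (19) from $X^0=(y,y)$ for $k\ge3\sqrt N$ sweeps. Let $y^+$ and $\bar y$ be the means of the two copies in $X^k$ and in $\bar Y$, respectively. Then*

$$
\begin{aligned}
\|y^+-y^*\|_A^2&\le5\exp\Big(-\frac{4k}{15\sqrt N}\Big)\|y-y^*\|_A^2,\\
F(\bar y)-F(y^*)&\le12\|y-y^*\|_A^2.
\end{aligned}
$$

*Each sweep uses $2N$ proximal maps and $O(nN)$ arithmetic operations.*

*Proof.* Condition (15) holds by Lemma B.1(a). The minimizer of $\mathcal F$ is $X^*=(y^*,y^*)$, and $\|X^0-X^*\|_P^2=2\|y-y^*\|_A^2$. If $a$ is the mean of the two copies in $X$, then convexity gives

$$
2\|a-y^*\|_A^2\le\|X-X^*\|_P^2,\qquad2F(a)\le\mathcal F(X).
$$

Both estimates now follow from Proposition 3.1.

Each row of $T$ and $P$ has a bounded number of nonzero entries. When the unknowns are listed as $y_0,y_0',y_1,y_1',\dots$, the matrix $P+\rho T^{\mathsf T}$ has bounded bandwidth. Its symmetric part is positive definite, so Gaussian elimination without pivoting solves the linear system in $O(nN)$ operations. ∎

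### 3.3 Continuous-time problems

Up to an additive constant, $hJ_N$ has the form (18), with $f_0=h\Phi$ and $f_i=h^2c_iW$ for $1\le i<N$. Moreover, $\|y\|_A^2=h\|y\|_H^2$. We apply the solver from Section 3.2 on successively finer grids, which avoids a logarithmic factor.

**Algorithm 2.** *Inputs:* a normalized admissible problem and $\kappa\ge1$.

1. Let $N_*$ be the smallest power of $4$ with $N_*^2\ge5\cdot10^4\kappa$. Set $y=0$.
2. For $N=4,16,\dots,N_*$, apply the method of Proposition 3.2 to $hJ_N$, starting from the path $y$, with $k=24\sqrt N$. Then replace $y$ by $y^+$.

*Outputs:* the path $\hat\gamma=\bar y$ from the last grid and the number $\hat V=J_{N_*}(\hat\gamma)$.

**Proposition 3.3.** *Let $(W,\Phi)$ be admissible in any dimension $n$, and let $\kappa=L^2t^3/\varepsilon\ge1$.*

*(a) After undoing the normalization, Algorithm 2 returns a number within $\varepsilon$ of $V(x,t)$ and a trajectory that ends at $x$ and has cost at most $V(x,t)+\varepsilon$. It uses $O(\kappa^{3/4})$ queries and $O(n\kappa^{3/4})$ arithmetic operations.*

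*(b) A deterministic variant achieves the same accuracy with $O(\kappa^{1/2})$ rounds and $O(\kappa)$ queries.*

*All implied constants are absolute.*

*Proof.* (a) We claim that $\|y-\gamma\|_H\le40h$ when the computation on the grid with $h=1/N$ begins. For $N=4$, this follows from $\|\gamma\|_H\le2$. If the claim holds for $N$, then Proposition 2.1 gives $\|y-\gamma^N\|_H\le45h$. Since $5\exp(-32/5)<1/81$, Proposition 3.2 gives $\|y^+-\gamma^N\|_H\le5h$. Thus, $\|y^+-\gamma\|_H\le10h$, which is the claim for $4N$.

On the last grid, Proposition 3.2 gives $J_N(\hat\gamma)-V_N\le12\cdot45^2h^2$. By Proposition 2.1, both $|\hat V-V|$ and $J(\hat\gamma)-V$ are at most $5\cdot10^4h^2\le1/\kappa$.

The grid with $N$ steps takes $48N^{3/2}$ queries, and evaluating $\hat V$ takes $N_*+1$ more. The total is $O(N_*^{3/2})=O(\kappa^{3/4})$. The operation count follows from Proposition 3.2.

(b) On each grid, we use a single copy of the trajectory and list the even nodes before the odd nodes. Let $T$ be the lower triangular matrix in this order whose symmetric part is $A$. By Lemma B.1(b), condition (15) holds with $\rho=1/(2N)$. We take $k=16N$, so that $\rho k=8$ as in (a). Proposition 3.1 then gives the same two estimates, with $y^+=X^k$ and $\bar y=\bar Y$.

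Nodes of equal parity are not adjacent, so each sweep consists of two rounds. Summing over the grids gives $O(N_*)$ rounds and $O(N_*^2)$ queries. ∎

**Remark 3.1.** The control cost in [9] may be any positive definite quadratic form. A linear change of variables reduces this case to (1), provided that the Lipschitz constant, condition (3), and the proximal maps are all taken in the norm defined by that form.

## 4 Summary

We have studied optimal control problems with quadratic control cost, convex Lipschitz state cost, and convex initial cost satisfying (3). In sufficiently high dimension, their proximal query complexity has order $(L^2t^3/\varepsilon)^{3/4}$ for both deterministic and randomized algorithms, and their round complexity has order $(L^2t^3/\varepsilon)^{1/2}$. The optimal query count is attained by sweeping two weakly coupled copies of the trajectory in opposite directions.

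We have not optimized the constants or tested the algorithms numerically. It remains to determine the complexity in intermediate dimensions, to treat non-quadratic control costs, and to decide whether one deterministic algorithm can attain the query bound and the round bound simultaneously.

## A Some technical lemmas for Section 2

**Lemma A.1.** *For a normalized admissible problem, $J$ has a unique minimizer $\gamma\in H$, and $J(y)-V\ge\frac12\|y-\gamma\|_H^2$ for all $y\in H$. Moreover,*

$$
\|\gamma\|_H\le2,\qquad\|\ddot\gamma\|_{L^\infty}\le1,\qquad\|\dot\gamma\|_{L^\infty}\le3.
$$

*The trapezoidal rule with step $h$ exceeds $\int_0^1W(\gamma(s))\,ds$ by at most $\frac78h^2$.*

*Proof.* The first statements hold because $J$ is continuous and $1$-strongly convex on $H$.

For $W=0$, the minimizer is $\gamma^0(s)=(1-s)\operatorname{prox}_\Phi(0)$, and $\|\gamma^0\|_H\le1$ by (3). Adding the strong convexity inequalities for the two problems gives

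$$
\|\gamma-\gamma^0\|_H^2\le\int_0^1\big(W(\gamma^0)-W(\gamma)\big)ds\le\|\gamma-\gamma^0\|_H.
$$

Hence, $\|\gamma\|_H\le2$.

For a smooth $\phi$ with compact support in $(0,1)$, we compare $\gamma$ with $\gamma\pm\tau\phi$ and let $\tau\to0$. This gives $|\int\langle\dot\gamma,\dot\phi\rangle|\le\int\|\phi\|$, so $\|\ddot\gamma\|_{L^\infty}\le1$. Since the speed is at most $2$ at some time, it is at most $3$ at all times.

The function $g=W\circ\gamma$ is therefore $3$-Lipschitz. Since $W$ is convex and $1$-Lipschitz,

$$
g(s+\tau)+g(s-\tau)\ge2W\Big(\frac{\gamma(s+\tau)+\gamma(s-\tau)}2\Big)\ge2g(s)-\tau^2.
$$

Thus, $G(s)=g(s)+s^2/2$ is convex, and $G'$ increases by at most $7$ on $(0,1)$. On an interval $[a,a+h]$, the trapezoidal error for $G$ equals $\frac12\int(s-a)(a+h-s)\,dG'(s)$. This is at most $h^2/8$ times the increase of $G'$ in the open interval. The error for $s^2/2$ is non-negative, so the total error for $g$ is at most $\frac78h^2$. ∎

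**Lemma A.2.** *Let $w$ have the form (10), where $\Omega$ is non-empty, compact, and convex and the $g_j$ are finite convex functions. Then the function $W$ in (11) is convex, continuously differentiable, and $\sqrt2$-Lipschitz. If $c$ minimizes $w+\chi_{\lambda+\mu}(z-\cdot)$, then the unique answer to the query $(z,\lambda)$ is given by*

$$
p=\nabla\chi_{\lambda+\mu}(z-c),\qquad a=z-\lambda p,\qquad W(a)=w(c)+\chi_\mu(a-c).
$$

*Proof.* The minima are attained, because $\Omega$ is compact, $w$ is Lipschitz in $\sigma$, and $\chi_\nu$ is quadratic in $\sigma$. An infimal convolution of convex functions is convex. If $c$ attains the minimum in (11), then

$$
\partial W(a)=\partial w(c)\cap\{\nabla\chi_\mu(a-c)\}.
$$

Hence, the finite convex function $W$ is continuously differentiable. The $\sigma$-component of its gradient lies in $[0,1]$, and the $y$-component has norm at most $1$.

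Now let $c$, $p$, and $a$ be as in the statement. Optimality gives $p\in\partial w(c)$. Let $\mathcal N$ be the normal cone at $p$ to $\mathbb R\times\{\|q\|\le1\}$. The identity $p=\nabla\chi_\nu(r)$ is equivalent to $r\in\nu p+\mathcal N$. Therefore, $a-c\in\mu p+\mathcal N$, that is, $p=\nabla\chi_\mu(a-c)$. It follows that $c$ attains the minimum in (11) and that $\nabla W(a)=p$. ∎

**Lemma A.3.** *In the setting of Section 2.2, every query $(z,\lambda)$ determines an index $j_*\in\{0,4,\dots,M-4\}$, independent of $\Omega$ and of the vectors $v_{i,r}$, with the following property. Let $w_*$ be obtained from (10) by replacing $g_j$ with zero for all $j\ne j_*$. If $c$ minimizes $w_*+\chi_{\lambda+\mu}(z-\cdot)$, then $w(c)=w_*(c)$, and $c$ also minimizes $w+\chi_{\lambda+\mu}(z-\cdot)$.*

*Proof.* Let $I_0=(-\infty,\theta_1]$, $I_{M-1}=[\theta_{M-1},\infty)$, and $I_i=[\theta_i,\theta_{i+1}]$ for the remaining indices. If $\sigma\in I_i$ and $|j-i|\ge2$, then the definition of $\ell_j$ and the spacing of the points $\theta_j$ give $\ell_j(\sigma)\le\ell_i(\sigma)-h^2$. By (9), for $\sigma\in I_i$ and $y\in\Omega$, only the indices $i-1,i,i+1$ can attain the maximum that defines $w$ or $w_*$.

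Let $\nu=\lambda+\mu$. Put $\tau_i=\theta_i+\nu(i-1)h$ for $1\le i<M$, with $\tau_0=-\infty$ and $\tau_i=+\infty$ for $i\ge M$. Let $i_0$ be the index with $\tau_{i_0}\le z_\sigma<\tau_{i_0+1}$. It depends only on the query.

Write $c=(\sigma,y)$, with $\sigma\in I_i$. Optimality in $\sigma$ gives $z_\sigma=\sigma+\nu p$, where $p$ is a convex combination of active slopes. Thus, $(i-1)h\le p\le(i+1)h$, which implies $\tau_i\le z_\sigma<\tau_{i+2}$. Hence, $i\in\{i_0-1,i_0\}$, and only the four indices $i_0-2,\dots,i_0+1$ can be active at $c$.

At most one of these four indices lies in $\{0,4,\dots,M-4\}$. Let $j_*$ be this index, or $0$ if there is none. Then $w(c)=w_*(c)$. The last statement follows because $w_*\le w$. ∎

## B Some matrix estimates for Section 3

**Lemma B.1.** *Let $A$ be the matrix in Section 3.2.*

*(a) For the matrix $T$ in (19), we have $|\langle SX,X'\rangle|\le3\sqrt N\,\|X\|_P\|X'\|_P$.*

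*(b) If $T$ has symmetric part $A$ and is lower triangular in some ordering of the nodes, then $|\langle Sy,y'\rangle|\le2N\|y\|_A\|y'\|_A$.*

*Proof.* Since $y_N=0$, the Cauchy-Schwarz inequality gives

$$
\|y_i\|^2\le N\|y\|_A^2,\qquad\sum_i\|y_i\|^2\le N^2\|y\|_A^2.\tag{20}
$$

(a) Let $Z=R-R^{\mathsf T}$, so that $(Za)_i=a_{i+1}-a_{i-1}$ with $a_{-1}=a_N=0$. We have

$$
P=\begin{pmatrix}A+\Gamma&-\Gamma\\-\Gamma&A+\Gamma\end{pmatrix},\qquad S=\begin{pmatrix}Z&\Gamma\\-\Gamma&-Z\end{pmatrix}.
$$

Write $X=(a+d,a-d)$ and $X'=(a'+d',a'-d')$. Expanding, we obtain

$$
\begin{aligned}
\|X\|_P^2&=2\|a\|_A^2+2\|d\|_A^2+4\|d\|_\Gamma^2,\\
\langle SX,X'\rangle&=2\langle(Z+\Gamma)a,d'\rangle-2\langle(Z+\Gamma)a',d\rangle.
\end{aligned}
$$

By (20) and the triangle inequality,

$$
\begin{aligned}
\|(Z+\Gamma)a\|_{\Gamma^{-1}}^2&=\|a_0+a_1\|^2+N\sum_{i=1}^{N-1}\Big\|a_{i+1}-a_{i-1}+\frac{a_i}N\Big\|^2\\
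&\le4N\|a\|_A^2+N\big(2\|a\|_A+\|a\|_A\big)^2=13N\|a\|_A^2.
\end{aligned}
$$

Therefore,

$$
|\langle SX,X'\rangle|\le2\sqrt{13N}\big(\|a\|_A\|d'\|_\Gamma+\|a'\|_A\|d\|_\Gamma\big)\le\sqrt{13N/2}\,\|X\|_P\|X'\|_P,
$$

and $\sqrt{13/2}<3$.

(b) The only nonzero entries of $S$ are $S_{i,i+1}=-S_{i+1,i}=\pm1$. Hence,

$$
\langle Sy,y'\rangle=\sum_{i=0}^{N-2}\pm\big(\langle y_i,y'_{i+1}-y'_i\rangle-\langle y'_i,y_{i+1}-y_i\rangle\big).
$$

The estimate follows from (20) and the Cauchy-Schwarz inequality. ∎
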